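# The Price of Autonomy in Expert Guided Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In expert-in-the-loop reinforcement learning, a guardian overrides the learner so that training inherits the safety of an expert. Peng et al. (2021) state a bound of order $\epsilon H^2$ on the training risk of their guardian, where $\epsilon$ is the expert's failure rate and $H$ is the effective horizon. We determine how far any guardian can improve on it. We assume that, from every state, the expert's failure rate averaged over about $m$ steps is at most $\epsilon$. Their assumption is $m=1$, and their quadratic term comes from its consequence $m=H$. For every task, expert and learner, and for small $\epsilon$, we construct a failure model with one extra state variable. In it, every guardian that saves interventions at rate $\lambda$, relative to reproducing the expert, has risk at least $\epsilon H(1+2m\lambda^2)$. The constant 2 is optimal. With finitely many actions, their switch at confidence level $\eta$ has worst-case risk exactly $\epsilon H(1+m(1/\eta-1))$ for small $\epsilon$. With continuous actions, their bound is false. For deterministic dynamics, we find the exact trade-off between return and worst-case risk, with an explicit optimal guardian for every price of risk.

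## 1 Introduction

A learning agent can cause accidents long before it learns to avoid them. Expert Guided Policy Optimization (EGPO) [1] addresses this with a guardian. It accepts the agent's action if an expert gives that action likelihood at least $\eta$, and otherwise lets the expert act. Suppose the expert fails with probability at most $\epsilon$ at every state, and write $H=1/(1-\gamma)$. The main theorem of [1] states that the discounted number of training failures satisfies

$$\hat V\le \epsilon H\,\big(1+1/\eta+\gamma HK'_\eta\big),\tag{1}$$

where $K'_\eta$ is the largest volume of a set of accepted actions.

Consider an instructor whose student accelerates slightly too often. Each action is one the instructor might have taken, yet the gap to the next car shrinks. Once the gap is small, the next few seconds are dangerous even if the instructor takes over. A good instructor keeps the *average* accident rate low from any such situation, but cannot make each second equally safe.

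In this work we make the length $m$ of that averaging window a parameter. The assumption of [1] is the case $m=1$. The quadratic term in (1) is derived from the weaker statement that the expert's risk is at most $\epsilon H$ from every state, which is the case $m=H$. For each $m$ we ask how much freedom a guardian can grant at a given risk.

Our contributions are as follows.

1. We prove a lower bound of $\epsilon H(1+2m\lambda^2)$ for every guardian that saves interventions at rate $\lambda$, when $\epsilon\le 1/(8m)$. It holds in every task after adding one state variable, even if the guardian knows the failure model.
2. For guardians with bounded likelihood ratio to the expert, we show that the worst-case risk has order $\epsilon H(1+mD)$, where $D$ is the average KL divergence from the expert. For EGPO with finitely many actions we obtain the exact value.
3. We find the exact frontier between return and worst-case risk. For deterministic dynamics it is given by an index equation and explicit guardians. For finite tasks with random transitions and a fully supported expert, it is given by a dynamic program.

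## 2 Related Work

**Guarded RL.** HACO [2] replaces EGPO's expert with a human. SAILR [4] and TS2C [3] intervene using value estimates. TS2C contrasts its linear horizon dependence with the quadratic dependence in (1). Our results locate that dependence in the assumption on the expert. At $m=1$, EGPO's own switch is linear for finite action sets. At $m=H$, every switch that saves interventions at a constant rate is quadratic in the worst case. Heck et al. [5] show that strong safety and permissiveness guarantees cannot be combined in probabilistic shields. We know of no earlier quantitative lower bound for all guardians under an expert-safety assumption of this kind.

**Comparing policies.** The performance difference lemma [6] leads to bounds proportional to total variation or to $\sqrt{\mathrm{KL}}$ [3, 7]. Ross and Bagnell [8] exhibit an environment with quadratic compounding of errors, and Lobel and Parr [9] give a tight simulation lemma. Foster et al. [10] prove variance-sensitive bounds, and our KL upper bound is in their spirit. Our lower bound differs from these results in applying to every task and every pair of policies. A square-root limit on reward gains is known for covert control [11], where statistical closeness to a reference policy is imposed. Here safety forces that closeness. The link to KL was suggested by Doob's $L\log L$ inequality and Gundy's converse [12]. Our extra state variable follows a recursion of CUSUM type [13].

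**Quantilizers and index rules.** Taylor [14] solves the one-decision problem of maximizing reward while bounding every unknown cost relative to a base policy. Our frontier extends that result to an expert trusted from every state. The index combines Weitzman's reservation value [15] with a running maximum, as in Bank and El Karoui [16]. At $m=1$, our guardian is a discounted analogue of the accept-if-better rule that Azarmehr et al. [17] prove optimal for reaching a target with rewinding.

## 3 Limits of the Guardian Mechanism

### 3.1 Overview of the Model

A *task* is an MDP with standard Borel state and action spaces, initial state $s_0$, bounded reward $r$, and discount $\gamma\in(0,1)$. The expert $\mathcal E$ and the learner $\pi$ are stationary policies.

At time $t$ the learner proposes $\tilde a_t\sim\pi(\cdot|s_t)$. A **guardian** outputs an executed action $a_t$ and an intervention flag $\hat c_t\in\{0,1\}$, with $a_t=\tilde a_t$ whenever $\hat c_t=0$. It may use memory, randomness and arbitrary takeover actions. Its *behavior policy* $\hat\pi(\cdot|h_t)$ is the law of $a_t$ given $h_t=(s_0,a_0,\dots,s_t)$. Every history-dependent policy is the behavior policy of some guardian.

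A **hazard** is a bounded measurable function $I_t=I(h_t,a_t)\ge0$. When $I\le1$, it is the probability that the step causes a failure, and every hazard can be rescaled to this range. Failures are counted and do not end the episode. With expectations taken under the guardian, write

$$\langle f_t\rangle=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tf_t,\qquad \hat V=H\langle I_t\rangle,\qquad J=H\langle r(s_t,a_t)\rangle .$$

Fix $m\in[1,H]$ and put $\beta=1-1/m\in[0,\gamma]$. We use the convention $0^0=1$.

**Assumption 1 (Failure rate of the expert over $m$ steps).** At every history,

$$U(h_t):=\mathbb E_{\mathcal E}\Big[\sum_{k\ge0}\beta^kI_{t+k}\,\Big|\,h_t\Big]\le m\epsilon .$$

The assumption weakens as $m$ grows, and it always bounds the expert's own risk by $\epsilon H$ (Appendix A). The **risk factor** of a behavior policy is

$$\Lambda(\hat\pi)=\sup\big\{\hat V/(\epsilon H):\ I\text{ satisfies Assumption 1}\big\}.$$

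It does not depend on $\epsilon>0$. The constant hazard shows that $\Lambda\ge1$, and the expert has $\Lambda=1$.

### 3.2 A Lower Bound for Every Guardian

Let $\Delta(s)$ be the total variation distance between $\pi(\cdot|s)$ and $\mathcal E(\cdot|s)$. By maximal coupling, a guardian can reproduce the expert exactly while intervening with probability $\Delta(s)$. Our first theorem gives the price of intervening less, or of earning more than the expert.

**Theorem 1 (Lower bound of the training risk).** Fix any task, expert and learner. Let $0<\epsilon\le1/(8m)$ and $0<\lambda\le1$.

(a) There is a hazard with values in $[0,1]$, satisfying Assumption 1, under which every guardian with $\langle\hat c_t\rangle\le\langle\Delta(s_t)\rangle-\lambda$ has

$$\hat V\ge\epsilon H\,(1+2m\lambda^2).\tag{2}$$

(b) Suppose that at each state the expert's reward advantage $A(s,\cdot)$ lies in an interval of length $R>0$. Then there is such a hazard under which (2) holds for every guardian with $J\ge J(\mathcal E)+\lambda RH$.

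Each hazard is a function of $(s_t,x_t,a_t)$ for one extra state variable $x_t\in[0,1]$. The guardian may know the hazard and observe $x_t$.

For example, take $m=H$ and $\Delta\ge\Delta_0$. Any guardian that meets EGPO's intervention limit $\mathbb E\sum_t\gamma^t\hat c_t\le C$, with $C<\Delta_0H$, suffers

$$\hat V\ge\epsilon H+2\epsilon(\Delta_0H-C)^2.$$

Equivalently, a risk factor of $\ell$ allows at most $\sqrt{(\ell-1)H/2}$ discounted interventions to be saved. All proofs for this section are in Appendix B.

### 3.3 The Risk of a Given Guardian

**Theorem 2 (Risk is linear in KL divergence).** Suppose $\hat\pi(\cdot|h_t)\le L\,\mathcal E(\cdot|s_t)$ as measures, at every history. Let $D=\langle\mathrm{KL}(\hat\pi(\cdot|h_t)\,\|\,\mathcal E(\cdot|s_t))\rangle$. Then

$$1+m(e^D-1)\ \le\ \Lambda(\hat\pi)\ \le\ \min\{\,1+m(L-1),\ L(4+2mD)\,\}.\tag{3}$$

Moreover, for every $\delta>0$,

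$$\Lambda(\hat\pi)\le L(1+\delta)\Big[\frac1{\beta+\delta}+mD+\frac mH\log\Big(1+\frac1\delta\Big)\Big].\tag{4}$$

Thus $1+mD$ determines the risk factor within a factor $4L$, for each such policy in each task. For the worst case of EGPO, the two sides of (3) meet.

**Corollary 3 (Exact risk of the EGPO switch).** Let the action set be finite and $\eta\in(0,1]$. Under Assumption 1, the switch of [1] satisfies

$$\hat V\le\epsilon H\,\big(1+m(1/\eta-1)\big)$$

for every learner. If $m\epsilon\le\eta$, equality holds in a two-action example with $I\le1$.

Under the assumption of [1], the sharp replacement for (1) with finitely many actions is therefore $\epsilon H/\eta$.

### 3.4 The Optimal Guardian via a Reservation Index

Define the frontier $J^*(\ell)=\sup\{J(\hat\pi):\Lambda(\hat\pi)\le\ell\}$. Suppose first that the dynamics are deterministic, $s'=f(s,a)$.

Put $\theta=\beta/\gamma$. Let $N\ge1$ be an independent random length with $\Pr(N\ge n)=\theta^{n-1}$. Thus $N=1$ when $m=1$, and $N=\infty$ when $m=H$. For a bounded function $W$, set

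$$d(s,a)=r(s,a)+\gamma W(f(s,a))-W(s),\qquad S_n=\sum_{t<n}\gamma^td(s_t,a_t).$$

Given a price $\kappa>0$, the **reservation index** $W_\kappa$ is the solution $W$ of

$$\mathbb E_{\mathcal E}\Big[\sup_{0\le n\le N}S_n\,\Big|\,s_0=s\Big]=\kappa\quad\text{for every }s.\tag{5}$$

Suprema are over finite $n$. Let $\tau=\inf\{n\ge1:S_n>0\}$. The **index guardian** $\pi_\kappa$ repeats two steps:

1. From the current state, draw $N$ and an expert rollout, conditioned on $\tau$ being finite and at most $N$.
2. Execute the first $\tau$ actions of that rollout, intervening whenever the learner proposes a different action.

This guardian uses the dynamics and the reward, but never the hazard.

**Theorem 4 (Exact frontier).** For deterministic dynamics, (5) has a unique bounded measurable solution. Every behavior policy satisfies

$$J(\hat\pi)\le W_\kappa(s_0)+\frac{\kappa H}{m}\,\Lambda(\hat\pi),\tag{6}$$

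and $\pi_\kappa$ attains equality. A single hazard, with one extra state variable and $\epsilon=\kappa/m$, forces $\hat V\ge J-W_\kappa(s_0)$ for all guardians. For every $\ell>1$,

$$J^*(\ell)=\inf_{\kappa>0}\Big\{W_\kappa(s_0)+\frac{\kappa H}{m}\,\ell\Big\}.\tag{7}$$

The case $m=1$ solves the problem under the assumption of [1]. The theorem also covers interventions for a deterministic learner $\mu$. The reward $r(s,a)-\nu\mathbf 1\{a\ne\mu(s)\}$, with $\nu\ge0$, gives EGPO's Lagrangian objective up to an additive constant.

With random transitions we obtain the frontier, though without an explicit guardian.

**Proposition 5 (Random transitions).** Let states and actions be finite, with transition kernel $P$ and all $\mathcal E(a|s)>0$. Then (7) holds with $W_\kappa(s_0)=X(s_0,\kappa)$, where $X$ is the unique bounded solution, for $u\in[0,\kappa]$, of

$$X(s,u)=\min\ \max_a\Big\{r(s,a)-i_a+\gamma\sum_{s'}P(s'|s,a)X(s',u_{as'})\Big\}.$$

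The minimum is over $i_a\ge0$ and $u_{as'}\in[0,\kappa]$ such that

$$\sum_a\mathcal E(a|s)\Big(i_a+\beta\sum_{s'}P(s'|s,a)u_{as'}\Big)\le u.$$

## 4 Examples

### 4.1 Tightness of the Lower Bound

**The constants.** Consider the *coin task*. It has one state and two actions, the expert is uniform, and the learner always proposes action 1. Here $\Delta=1/2$. For $\lambda\le1/2$, let the guardian execute action 1 with probability $1/2+\lambda$, independently at each step. It intervenes at rate $1/2-\lambda$, and

$$L=1+2\lambda,\qquad D\le4\lambda^2,\qquad D=2\lambda^2+O(\lambda^4).$$

By (3), $\Lambda\le8(1+2m\lambda^2)$. Now let $\lambda\to0$. Suppose either that $m\lambda^2\to\infty$, or that $m\to\infty$ with $m/H\to0$. Applying (4) with $\delta$ fixed and then letting $\delta\to0$ gives

$$\Lambda\le(1+o(1))(1+2m\lambda^2).$$

Neither constant in (2) can be increased.

**Other tasks.** In any task, suppose $\pi\le K\mathcal E$ and $\Delta\ge\Delta_0\ge\lambda$. Put $q=\lambda/\Delta_0$ and execute $(1-q)\mathcal E+q\pi$, maximally coupled with the proposal. The intervention rate is $(1-q)\langle\Delta\rangle\le\langle\Delta\rangle-\lambda$. We have $L\le K$, and $\mathrm{KL}\le\chi^2$ gives $D\le q^2K$. Hence

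$$\Lambda\le K\big(4+2Km\lambda^2/\Delta_0^2\big).$$

So the order $1+m\lambda^2$ is attained in all such tasks, without a model of the dynamics.

### 4.2 The Frontier with One State

**Corollary 6 (Quantile of a windowed average).** Let the task have one state, and fix $m$ and $\ell>1$. Let $M$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $m$. Let $\bar r_M$ be the average reward of $M$ expert steps. Then

$$\lim_{\gamma\to1}\frac{J^*(\ell)}H=\min_b\big\{b+\ell\,\mathbb E(\bar r_M-b)_+\big\}.$$

By [19], the right side is the mean of the top $1/\ell$ fraction of the distribution of $\bar r_M$. At $m=1$ it is the value of Taylor's quantilizer. In the coin task with $r=\mathbf 1\{a=1\}$, we have $\Pr(\bar r_M=1)=1/(m+1)$. The limiting intervention rate is therefore zero exactly when $\ell\ge m+1$. This agrees with Corollary 3 at $\eta=1/2$.

### 4.3 Ablation of the Assumptions

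**Continuous actions.** Bound (1) is false for continuous actions. Take one state, a uniform expert on $[0,1]$, the unsafe set $[0,\epsilon]$, and any $\eta\in(0,1]$. A learner that is uniform on $[0,\epsilon]$ is never interrupted, so $\hat V=H$. The right side of (1) tends to zero with $\epsilon$. The proof in [1] uses $\pi(a|s)\le1$, which need not hold for a density. If the learner's density is at most $B$, Theorem 2 applies with $L=1+B/\eta$.

**The extra state variable.** It cannot be dropped in general. With one state and a hazard that depends only on the current action, Assumption 1 is the same for every $m$, and $\hat V\le L\epsilon H$. The term $m\lambda^2$ requires that actions can have delayed consequences.

## 5 Conclusion

The window over which the expert is known to be safe determines the price of autonomy. With a step-wise guarantee and finitely many actions, the quadratic term of EGPO can be removed. With only a guarantee on the expert's cumulative risk from each state, no guardian that saves interventions at a constant rate can remove it. Like (1), our results concern a fixed learner and do not address learning speed. Approximating the index guardian without a model remains open.

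## Appendix A. Rationale on the Assumption

Write $U_\beta$ to show the dependence on $\beta$. For $\beta\le\beta'<1$, comparing the coefficients of each $I_{t+n}$ gives

$$U_{\beta'}(h_t)=U_\beta(h_t)+(\beta'-\beta)\sum_{k\ge0}(\beta')^k\,\mathbb E_{\mathcal E}[U_\beta(h_{t+k+1})\mid h_t].$$

So $U_\beta\le\epsilon/(1-\beta)$ implies $U_{\beta'}\le\epsilon/(1-\beta')$. Taking $\beta'=\gamma$ bounds the expert's risk by $\epsilon H$ from every history.

## Appendix B. Proof of Main Theorems

***Notations.*** Write $U_t=U(h_t)$. We use the identities

$$U_t=\mathbb E_{\mathcal E}[I_t+\beta U_{t+1}\mid h_t],\qquad \langle f_t\rangle=(1-\gamma)\,\mathbb Ef_0+\gamma\langle f_{t+1}\rangle.\tag{8}$$

We also use three classical facts.

- *Hoeffding's lemma* [20]. If $\zeta$ has mean zero and lies in an interval of length 1, then $\mathbb Ee^{\alpha\zeta}\le e^{\alpha^2/8}$.
- *Kac's formula* [18]. Partial sums $\Sigma_k$ of i.i.d. integrable variables satisfy $\mathbb E\max_{0\le k\le n}\Sigma_k=\sum_{k=1}^n\mathbb E(\Sigma_k)_+/k$.
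- *The minimax theorem* [21]. For a continuous function on a product of two compact convex sets that is affine in each argument, max-min equals min-max.

***Lemmas.*** The first lemma turns a statistic that distinguishes the guardian from the expert into a hazard. The variable $x_t$ measures exposure, like closeness to the car ahead.

**Lemma 7 (The exposure hazard).** Let $Z_t=Z(h_t,a_t)\ge0$ be bounded, with $\mathbb E_{\mathcal E}[Z_t\mid h_t]\le1$ at every history. Define

$$x_0=1,\qquad x_{t+1}=\min\{1,\,x_tZ_t/\beta\},\qquad I_t=m\epsilon\,(x_tZ_t-\beta)_+,$$

with $x_t\equiv1$ if $\beta=0$. This hazard satisfies Assumption 1. Every guardian with $\sup_t\mathbb E|\log Z_t|<\infty$ has

$$\hat V\ge\epsilon H\,\big(1+m(e^{\langle\log Z_t\rangle}-1)\big).$$

*Proof.* By construction, $I_t/(m\epsilon)+\beta x_{t+1}=x_tZ_t$. Under the expert, the conditional mean of the right side is at most $x_t$. Iterating gives $U_t\le m\epsilon x_t\le m\epsilon$.

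Put $y_t=\beta+I_t/(m\epsilon)=\max\{\beta,x_tZ_t\}$. Whichever term attains the maximum, $y_tx_{t+1}=x_tZ_t$. Under the guardian $Z_t>0$ almost surely, so

$$\log y_t=\log Z_t+\log x_t-\log x_{t+1}.$$

Since $1\ge x_{t+1}\ge x_t\min\{1,Z_t\}$, we have $\mathbb E|\log x_t|=O(t)$. All discounted sums therefore converge absolutely. By (8),

$$\langle\log x_t-\log x_{t+1}\rangle=-(1-\gamma)\langle\log x_{t+1}\rangle\ge0.$$

Jensen's inequality now gives $\langle y_t\rangle\ge e^{\langle\log Z_t\rangle}$. Hence $\langle I_t\rangle\ge m\epsilon(e^{\langle\log Z_t\rangle}-\beta)$. This is the claim, because $m(1-\beta)=1$. ∎

The next three lemmas assume deterministic dynamics.

**Lemma 8 (Existence of the index).** Equation (5) has a unique bounded measurable solution.

*Proof.* Along an expert rollout from $s$, define

$$Y_W=\sup_{1\le n\le N}\Big\{\sum_{t<n}\gamma^tr(s_t,a_t)+\gamma^nW(s_n)\Big\}.$$

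By telescoping, (5) says that $\mathbb E(Y_W-W(s))_+=\kappa$.

The map $w\mapsto\mathbb E(Y_W-w)_+$ is continuous, is strictly decreasing while positive, and runs from $\infty$ to $0$. So it equals $\kappa$ at a unique point $(\mathcal TW)(s)$. This point lies between $\inf Y_W-\kappa$ and $\sup Y_W$. It is measurable in $s$, since $(\mathcal TW)(s)\le w$ exactly when $\mathbb E(Y_W-w)_+\le\kappa$.

Finally, $|Y_W-Y_{W'}|\le\gamma\|W-W'\|_\infty$, so $\|\mathcal TW-\mathcal TW'\|_\infty\le\gamma\|W-W'\|_\infty$. The contraction theorem applies. ∎

Fix $W=W_\kappa$. Along the trajectory from $s_0$, put $\bar S_t=\max_{0\le n\le t}S_n$ and $z_t=\gamma^{-t}(\bar S_t-S_t)$. Define the *record hazard*

$$I^*_t=\gamma^{-t}(\bar S_{t+1}-\bar S_t)=\big(d(s_t,a_t)-z_t\big)_+ .$$

It is bounded. Its extra state variable follows $z_0=0$ and $z_{t+1}=(z_t-d(s_t,a_t))_+/\gamma$.

**Lemma 9 (The record hazard).** Under $I^*$ we have $U_t\le\kappa$, with equality when $z_t=0$. On every trajectory,

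$$\sum_t\gamma^tI^*_t\ \ge\ \sum_t\gamma^tr(s_t,a_t)-W(s_0),$$

with equality if $z_t=0$ infinitely often.

*Proof.* Since $\beta^k=\gamma^k\Pr(N>k)$,

$$U_t=\gamma^{-t}\,\mathbb E_{\mathcal E}[\bar S_{t+N}-\bar S_t\mid h_t]=\mathbb E_{\mathcal E}\Big[\Big(\sup_{0\le n\le N}\sum_{k<n}\gamma^kd(s_{t+k},a_{t+k})-z_t\Big)_+\,\Big|\,h_t\Big].$$

The first claim follows from (5) and $z_t\ge0$. For the second, the two sides of the inequality telescope to $\lim\bar S_t$ and $\lim S_t$. The first limit is at least the second, and they agree if $\bar S_t=S_t$ infinitely often. ∎

**Lemma 10 (The worst hazard for the index guardian).** Among hazards with $U\le\kappa$, the record hazard maximizes the risk of $\pi_\kappa$.

*Proof.* The conditioning event at state $s$ has probability

$$p(s)=\mathbb E_{\mathcal E}\big[\mathbf 1_{\tau<\infty}\,\theta^{\tau-1}\mid s_0=s\big].$$

It is positive by (5). Each executed block therefore has density $\mathbf 1_{\tau<\infty}\theta^{\tau-1}/p(s)$ with respect to the expert's rollout stopped at $\tau$.

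Let $0=T_0<T_1<\cdots$ be the times at which blocks begin. A block ends when $S$ first exceeds its value at the start of that block. By induction, $z_{T_j}=0$ for all $j$.

Take any hazard with $U\le\kappa$, and write $T=T_j$. For $k<\tau$ we have $\theta^{\tau-1}\gamma^k\le\beta^k$, with equality at $k=\tau-1$. Hence

$$\begin{aligned}
&\mathbb E_{\pi_\kappa}\Big[\sum_{k<\tau}\gamma^kI_{T+k}+\theta\gamma^\tau U_{T+\tau}\,\Big|\,h_T\Big]\\
&\qquad\le\frac1{p(s_T)}\,\mathbb E_{\mathcal E}\Big[\sum_{k<\tau}\beta^kI_{T+k}+\mathbf 1_{\tau<\infty}\,\beta^\tau U_{T+\tau}\,\Big|\,h_T\Big]=\frac{U_T}{p(s_T)}.
\end{aligned}\tag{9}$$

The last step splits the sum defining $U_T$ at the stopping time $\tau$.

Multiply (9) by $\gamma^{T_j}$, take expectations and sum over $j$. Since $T_j\ge j$, the sum $\sum_j\mathbb E[\gamma^{T_j}U_{T_j}]$ is finite, so we may rearrange:

$$\hat V\le\sum_{j\ge0}\mathbb E\Big[\gamma^{T_j}\,U_{T_j}\Big(\frac1{p(s_{T_j})}-\theta\,\mathbf 1_{j\ge1}\Big)\Big].\tag{10}$$

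The coefficients are nonnegative, because $1/p\ge1\ge\theta$. So the right side is largest when every $U_{T_j}$ equals $\kappa$.

For the record hazard, $U_{T_j}=\kappa$ by Lemma 9. Also $I^*_{T+k}=0$ for $k<\tau-1$, and for all $k$ if $\tau=\infty$. Thus (9) and (10) are equalities for $I^*$. ∎

***Theorems.***

**Proof of Theorem 1.** (a) Let $B_s$ be the set on which the density of $\pi(\cdot|s)$ exceeds that of $\mathcal E(\cdot|s)$. We take jointly measurable densities with respect to the sum of the two policies. Then $\pi(B_s|s)-\mathcal E(B_s|s)=\Delta(s)$. Put

$$\zeta_t=\mathbf 1\{a_t\in B_{s_t}\}-\mathcal E(B_{s_t}|s_t).$$

Every guardian satisfies $\mathbf 1\{\tilde a_t\in B_{s_t}\}\le\mathbf 1\{a_t\in B_{s_t}\}+\hat c_t$. Averaging gives

$$\langle\zeta_t\rangle\ge\langle\Delta(s_t)\rangle-\langle\hat c_t\rangle\ge\lambda.$$

Set $Z_t=\exp(4\lambda\zeta_t-2\lambda^2)$, which does not depend on the guardian. Hoeffding's lemma gives $\mathbb E_{\mathcal E}[Z_t\mid h_t]\le1$. Also $Z_t\le e^2<8$, so the hazard of Lemma 7 is at most $8m\epsilon\le1$. Since $\log Z_t$ is bounded and $\langle\log Z_t\rangle\ge2\lambda^2$, Lemma 7 yields

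$$\hat V\ge\epsilon H\big(1+m(e^{2\lambda^2}-1)\big)\ge\epsilon H(1+2m\lambda^2).$$

(b) Use $\zeta_t=A(s_t,a_t)/R$, which has conditional mean zero under the expert. Telescoping the expert's value function gives $J-J(\mathcal E)=H\langle A(s_t,a_t)\rangle$. So $\langle\zeta_t\rangle\ge\lambda$, and the rest of the proof is unchanged. ∎

**Proof of Theorem 2.** Let $\rho_t\le L$ be the density of $\hat\pi(\cdot|h_t)$ with respect to $\mathcal E(\cdot|s_t)$, evaluated at $a_t$. Write $D_t=\mathbb E[\log\rho_t\mid h_t]$, so that $D=\langle D_t\rangle$.

*Lower bound.* Apply Lemma 7 with $Z_t=\rho_t$. Its integrability condition holds because $\mathbb E|\log\rho_t|\le\log L+1/e$.

For the upper bounds, scale the hazard so that $m\epsilon=1$. Then $0\le U_t\le1$ and $\hat V/(\epsilon H)=m\langle I_t\rangle$.

*First upper bound.* By (8) and $\rho_t\le L$, we have $\mathbb E[I_t+\beta U_{t+1}\mid h_t]\le LU_t$. Averaging, and using $L\gamma\ge\beta$, gives

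$$\langle I_t\rangle\le L(1-\gamma)U_0+(L\gamma-\beta)\langle U_{t+1}\rangle\le L-\beta.$$

Finally, $m(L-\beta)=1+m(L-1)$.

*Second upper bound.* Put $\bar I_t=\mathbb E_{\mathcal E}[I_t\mid h_t]$ and $u_t=\mathbb E_{\mathcal E}[U_{t+1}\mid h_t]$, so that $U_t=\bar I_t+\beta u_t$. Let $\phi(u)=\log(u+\delta)$. We have three inequalities:

$$\frac{\bar I_t}{1+\delta}\le\phi(U_t)-\phi(\beta u_t),$$

$$\phi(u_t)-\phi(\beta u_t)\le\phi(1)-\phi(\beta)\le\frac{1-\beta}{\beta+\delta},$$

$$\mathbb E[\phi(U_{t+1})\mid h_t]-D_t=\mathbb E\Big[\log\frac{U_{t+1}+\delta}{\rho_t}\,\Big|\,h_t\Big]\le\phi(u_t).$$

The first holds because $\phi'\ge1/(1+\delta)$ on $[0,1]$. The second holds because $(u+\delta)/(\beta u+\delta)$ increases in $u$. The third is Jensen's inequality followed by a change of measure. Together they give

$$\frac{\bar I_t}{1+\delta}\le\phi(U_t)-\mathbb E[\phi(U_{t+1})\mid h_t]+D_t+\frac{1-\beta}{\beta+\delta}.$$

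By (8), $\langle\phi(U_t)-\phi(U_{t+1})\rangle\le(1-\gamma)\log(1+1/\delta)$. Also $\langle I_t\rangle\le L\langle\bar I_t\rangle$. Averaging and multiplying by $m$ proves (4). Taking $\delta=1$ gives $\Lambda\le L(2+2\log2+2mD)\le L(4+2mD)$. ∎

**Proof of Corollary 3.** Let $F(s)$ be the probability that the switch rejects the proposal. The behavior policy is

$$\hat\pi(a|s)=\pi(a|s)\mathbf 1\{\mathcal E(a|s)\ge\eta\}+F(s)\mathcal E(a|s).$$

An accepted action has $\pi(a|s)\le1-F(s)$. So the likelihood ratio is at most $(1-F(s))/\eta+F(s)\le1/\eta$, and (3) gives the bound.

For equality, take one task state, two actions, $\mathcal E(1)=\eta$, and a learner that always proposes action 1. The switch never intervenes. Apply Lemma 7 with $Z_t=\mathbf 1\{a_t=1\}/\eta$. The resulting hazard is at most $m\epsilon/\eta\le1$, and its risk meets the upper bound. ∎

**Proof of Theorem 4.** Lemma 8 gives the index. By Lemma 9, the record hazard satisfies Assumption 1 with $\epsilon=\kappa/m$. Under this hazard, every guardian has

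$$J-W_\kappa(s_0)\ \le\ \hat V\ \le\ \frac{\kappa H}m\,\Lambda.$$

This proves (6). For $\pi_\kappa$, the first inequality is an equality by Lemma 9, because $z_{T_j}=0$ for all $j$. The second is an equality by Lemma 10. Writing $k=\kappa H/m$, we conclude that

$$W_\kappa(s_0)=\sup_{\hat\pi}\{J(\hat\pi)-k\Lambda(\hat\pi)\}=\sup_{\ell'\ge1}\{J^*(\ell')-k\ell'\}.\tag{11}$$

In particular, $J^*(\ell)$ is at most the right side of (7).

For the reverse inequality, choose between two guardians by an initial coin toss. This averages their returns, and it averages their risks under each hazard. So $J^*$ is concave on $[1,\infty)$, as well as bounded and nondecreasing. At $\ell>1$ it has a supergradient $k_0\ge0$. For $k>k_0$, (11) gives $W_\kappa(s_0)\le J^*(\ell)-k_0\ell$. Hence

$$W_\kappa(s_0)+k\ell\le J^*(\ell)+(k-k_0)\ell.$$

Letting $k\downarrow k_0$ proves (7). ∎

**Proof of Proposition 5.** The operator defining $X$, read with an infimum, is a $\gamma$-contraction on bounded functions. Its feasible sets are nonempty and have compact graph, so it preserves lower semicontinuity. Thus $X$ exists and is unique, and the minima are attained. Also, $X$ is nonincreasing in $u$.

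Hazards with $U\le\kappa$ are bounded by $\kappa/\min_{s,a}\mathcal E(a|s)$. They form a compact convex set in the product topology. So do behavior policies, when represented by the probabilities of the pairs $(h_t,a_t)$. The function $J-\hat V$ is affine in each argument, and discounting makes it continuous. By the minimax theorem,

$$\sup_{\hat\pi}\Big\{J-\frac{\kappa H}m\Lambda\Big\}=\min_I\,Y_I(s_0),$$

where $Y_I(h)$ is the optimal value of the reward $r-I$ from history $h$.

Fix such a hazard, and let $h$ end in state $s$. By (8), the choices $i_a=I(h,a)$ and $u_{as'}=U(h,a,s')$ are feasible at $(s,U(h))$. So the finite quantity $g=\sup_h\{X(s,U(h))-Y_I(h)\}$ satisfies $g\le\gamma g$. Hence $g\le0$, and $Y_I(s_0)\ge X(s_0,\kappa)$.

Conversely, start from $u_0=\kappa$ and follow the minimizers, setting $I_t=i_{a_t}$ and $u_{t+1}=u_{a_ts_{t+1}}$. Iterating the constraint gives $U_t\le u_t\le\kappa$. The function $X(s_t,u_t)$ solves the Bellman optimality equation for $r-I$, so $Y_I(s_0)=X(s_0,\kappa)$. This proves (11), and (7) follows as before. ∎

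**Proof of Corollary 6.** Under the expert, the rewards $r_t$ are i.i.d. Let $r_-$ and $r_+$ be their essential bounds. With $b=(1-\gamma)W$, equation (5) reads

$$\kappa=g_\gamma(b):=\mathbb E\sup_{0\le n\le N}\sum_{t<n}\gamma^t(r_t-b).$$

This is positive exactly when $b<r_+$. So (7) becomes

$$J^*(\ell)/H=\inf_{b<r_+}\{b+\ell g_\gamma(b)/m\}.$$

For $b\le r_-$ we have $g_\gamma(b)=m(\mathbb Er_0-b)$, so the objective decreases in $b$ there. By continuity, the infimum equals the minimum over $[r_-,r_+]$.

As $\gamma\to1$, we have $\theta\to\beta<1$. The law of $N$ tends to that of $M$, with uniformly geometric tails. Given $N=n$, the supremum is at most $n(r_+-r_-)$. By dominated convergence, uniformly on $[r_-,r_+]$,

$$g_\gamma(b)\to\mathbb E\max_{0\le n\le M}\sum_{t<n}(r_t-b)=\sum_{k\ge1}\beta^{k-1}\,\mathbb E(\bar r_k-b)_+=m\,\mathbb E(\bar r_M-b)_+ .$$

The first equality is Kac's formula, together with $\Pr(M\ge k)=\beta^{k-1}$. The minima therefore converge. Since $\bar r_M\in[r_-,r_+]$ and $\ell>1$, the limiting minimum over this interval is also the minimum over all real $b$. ∎
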